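# Finality without Honest Miners: Small Miners under Private Stochastic Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Security proofs for Nakamoto consensus assume that most miners are honest, and most analyses of selfish mining assume that all but one are. Stochastic rewards undermine both assumptions, because a large enough opportunity tempts even a tiny miner to fork. We ask whether consensus survives when every miner is strategic. In our finite-horizon game, each miner creates one block, chooses any parent, and broadcasts immediately. Rewards are private. They may depend on the heights and timestamps of existing blocks, but not on their ancestry or contents.

Suppose that a reward consists of a subsidy, time-accruing fees, a small private perturbation, and private MEV drawn i.i.d. for each miner and height from an *arbitrary* nonnegative distribution. If fees and perturbation total at most 16% of the subsidy, then in the unique equilibrium a block whose chain leads by $k$ is reverted with probability at most
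$$\Big(\frac{e-2}{e-1}\Big)^k<0.42^k .$$
The bound depends on neither the MEV distribution nor the horizon. The chain grows linearly if MEV has a finite logarithmic moment, and the bound becomes doubly exponential if MEV has a finite mean. A second theorem gives exponential finality and linear expected growth, with much weaker constants, for any fee cap and any subsidy, including zero. It allows unbounded public MEV that is independent across heights and has bounded mean, provided each miner's private multiplier on it has a power-law tail.

**Keywords:** Proof-of-Work, MEV, equilibrium, finality

## 1 Introduction

The users of a blockchain need to rely on a block once a few others have been built on it. For Nakamoto consensus, this guarantee is proved assuming that a majority of the hashrate follows the protocol [13, 20]. The selfish mining literature tests the assumption one miner at a time: it holds everyone else honest and asks whether the remaining miner gains by deviating [12]. Bahrani, Neuder and Weinberg [3] brought general stochastic rewards into this analysis. They found that fees and maximal extractable value (MEV) make deviation profitable at lower hashrates, and they identified miner-dependent rewards as a main open direction.

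Such results show that honest mining can fail to be an equilibrium. They do not say what replaces it. The underlying concern, raised in [7, 8], is that volatile rewards will destabilize consensus itself. Addressing it requires letting every miner be strategic, and two obstacles appear.

**Example 1 (Constant rewards permit deep reorganizations).** Let $2k+1$ miners each create one block, and pay 1 for each block on the final longest chain. The first $k$ miners build a chain. Whatever they do, the last $k+1$ build a new chain from genesis. If one of these later miners deviates, everyone after it extends a longest chain. The early miners earn nothing however they act, and the later miners earn the maximum. So this profile is a subgame perfect equilibrium, and it reverts $k$ blocks with certainty.

**Example 2 (Private MEV makes tiny miners fork).** Suppose that the other miners extend a longest chain and split ties evenly. A miner receives a private bundle that is valid only at the height of the current tip and is worth more than an ordinary block. A sibling of the tip survives with probability $1/2$ and pays more than double, so the miner forks. If later miners reason in the same way, forks from greater depths also have a chance of success. Large outliers are a feature of real MEV: in one recent sample, 1% of the transactions carry 68% of the value [1].

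The first example shows that rationality alone does not give finality. The second shows that we cannot expect to obtain finality by proving that miners are honest. We show that the private randomness behind the second obstacle removes the first, and that the forks it causes stay shallow.

### 1.1 Related work

Our model adapts the Nakamoto Consensus Game of [3]. That paper, like [4, 21], studies one strategic miner with volatile rewards while the other miners keep to a longest chain. The analogous question for RANDAO is studied in [2], and [5] changes the protocol to resist such a miner. Carlsten et al. [7] study equilibria among non-atomic miners when fees can be left unclaimed, and exhibit one with frequent undercutting. We use their small-miner setting, but our rewards cannot be passed on to later blocks.

Mining games typically have many equilibria [6, 14, 17], including ones with persistent forks [6]. Positive results usually exhibit a particular equilibrium without forks. Examples are honest mining below a hashrate threshold [16], inertial mining against any minority miner [19], and the strategies of [10] for heterogeneous users. We take the finite horizon from Ewerhart [11] and immediate release from [16]. We know of no earlier finality bound, uniform in the MEV distribution, for a longest-chain equilibrium in which all miners are strategic and forks of every depth occur.

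Several of our tools are standard. Private payoff shocks remove indifference, as in [15, 18], so uniqueness is the easy part of our results. The marks in Section 4.2 are reservoir sampling [23]. Our common prefix argument borrows the coalescing lineages of [22] and the idea of Nakamoto blocks from [9].

### 1.2 Summary of results

We work in the game of Section 2. Its horizon is finite, each miner creates one block, blocks are broadcast immediately, and rewards do not depend on the ancestry or contents of existing blocks.

**Our main result is a finality bound that does not depend on the distribution of MEV** (Theorem 13). It holds for *regular, balanced* rewards. These include a subsidy plus arbitrary private MEV at each height, when fees and a small perturbation total at most 16% of the subsidy. A lead of $k$ blocks is overturned with probability at most $((e-2)/(e-1))^k$. This equals Nakamoto's catch-up formula [20] for an attacker with about 29.5% of the hashrate facing an honest majority.

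**For the same rewards, weak tail conditions give growth and faster finality** (Theorem 14). A finite logarithmic moment gives linear chain growth. A finite moment of order $a$ improves the bound to $\exp(-\Omega((1+a)^k))$. Unlike finality, linear growth cannot hold uniformly over all distributions (Remark 15). When rewards depend only on heights, the finality bounds also hold in a limiting equilibrium of the infinite game (Corollary 16).

**Consensus also survives large public rewards and the loss of the subsidy** (Theorem 17). Here the public values must be independent across heights with bounded mean, and private rewards must be sufficiently dispersed. A private multiplier with a power-law tail suffices, with any cap on fees.

The difficulty is that each miner's choice depends on the choices of all later miners, and the equilibrium has no evident closed form. We never compute it. In the balanced case, a block that does not lengthen the longest chain survives with probability at most $1/2$. If later miners regard lengthening the chain as safer than that, they do it at least as often as they mine at any other given height. A token argument then shows that a block which lengthens the chain survives with probability at least $1/(e-1)>1/2$. This closes a backward induction.

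## 2 Preliminaries and model

### 2.1 Nakamoto Consensus Game with small miners

**Views.** The game lasts $N$ steps. Block $0$ is genesis and has height $0$. In step $i$, miner $i$ creates block $i$ and chooses any earlier block as its parent. We identify blocks with their indices and write $h_b$ for the height of block $b$.

Let $H$ be the current maximum height and $H_N$ its final value. The blocks of height $j$ have *ranks* $1,2,\dots$ in order of creation. Their current number is $n_j$, and the first of them is $f_j$. The next block can have any height from $1$ to $H+1$. We call $H+1$ the *top*, and we call a step that creates a block there an *advance*.

The *ledger* is the chain ending in $f_H$. It is the chain shown by a node that breaks ties in favor of the first block seen. After step $N$, a block of height $H_N$ is drawn uniformly, and the chain ending there is *canonical*. Its block of height $j$ is $c_j$. Thus $c_j>i$ means that this block is created after step $i$.

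**Signals.** A public signal $S_i$ is drawn at the start ($i=0$) and after each step. It may record block times, fee arrivals, prices or announcements. The *skeleton* after step $i$ is
$$\sigma_i=(S_0,h_1,S_1,\dots,h_i,S_i).$$
The *history* consists of the skeleton, all parent pointers and all past rewards. Given the past, the law of $S_i$ depends only on $\sigma_{i-1}$ and $h_i$.

**Rewards.** Before moving, miner $i+1$ privately observes a vector $(R_b)_{b\le i}$. Given the history, the law of this vector depends only on $\sigma_i$. A miner who extends $b$ earns $R_b$ if its block is canonical, and zero otherwise. The best reward on offer at height $j$ is
$$M_j=\max\{R_b: h_b=j-1\}.$$

**Equilibrium.** A strategy maps the history and the miner's rewards to a distribution over parents. In an *equilibrium*, every miner maximizes its expected earnings after every history.

**Finality.** For $1\le k\le H$, a block has *lead* $k$ if every block of height $H-k+1$ equals it or descends from it. Every chain that avoids such a block is at least $k$ blocks short.

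We say that *common prefix* holds with constants $A,\rho>0$ if, after every history and for all $j>H$ and $k\ge0$,
$$\Pr[\text{some ledger of height at least } j+k \text{ does not contain } c_j]\le Ae^{-\rho k}.$$

### 2.2 Notes on model

**Small miners and difficulty adjustment.** One block per miner represents the limit of negligible individual hashrate. Such a miner has no earlier blocks to defend and no stake in future difficulty. Block times enter only through the signals, so the results hold at any block rate.

**Comparison to the general game.** As in [3], the parent is the one the miner is working on when it finds its block, and the miner sees the reward for each parent. Dependence on the skeleton is our analogue of view-independence in [3]. It allows rewards that are miner-dependent, non-static or predictable. It excludes undercutting, in which a miner leaves rewards for its descendants. We also exclude withholding.

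## 3 Reward functions: properties and examples

Each property below must hold at every skeleton.

**Definition 3 (Regular rewards).** Rewards are *regular* if they are positive and satisfy two conditions.

- *Genericity.* $\Pr[R_b=xR_{b'}]=0$ for all $b\ne b'$ and all $x>0$.
- *Seniority.* Given $(M_1,\dots,M_{H+1})$, and for each $j$, the probability that $M_j$ is attained at the parent of rank $r$ is nonincreasing in $r$.

Seniority is natural when rewards accrue with time, because an older parent leaves more to collect.

Some heights may be publicly known to be valuable. We attach a *public value* $V_j\ge1$ to each height $j$, announced by the signal that follows $f_{j-1}$. It is independent of everything earlier, and its law depends only on $j$. We assume $\mathbb E[V_j]\le K/2$ for a constant $K$, and we call height $j$ *normal* if $V_j\le K$.

Let $p$ be a lower bound on the probability that a height is normal. We take $p=1$ when all $V_j=1$. Otherwise we take $p=1/2$, which is valid by Markov's inequality.

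**Definition 4 (Contestable and balanced rewards).** Rewards are *$(\beta,\kappa)$-contestable* if the following holds for all weights $u_1,\dots,u_H\ge0$ and $u_{H+1}>0$. For every $j\le H$ with $V_ju_j\le\beta V_{H+1}u_{H+1}$,
$$\Pr\big[H+1=\arg\max_\ell u_\ell M_\ell\big]\ \ge\ \kappa\,\Pr\big[j=\arg\max_\ell u_\ell M_\ell\big].$$
Rewards are *balanced* if all $V_j=1$ and they are $(\frac{e-1}{2},1)$-contestable.

This is a condition on the reward distribution alone. It limits the systematic advantage that an old height can have over the top. It places no limit on individual draws.

**Definition 5 (Tail bound).** A nonincreasing function $\psi$ is a *tail bound* if
$$\Pr[M_j/V_j\ge x\,M_{H+1}/V_{H+1}]\le\psi(x)\qquad\text{for all } j\le H \text{ and } x>0 .$$
It is *log-integrable* if $\int_0^\infty\psi(e^t)\,dt<\infty$.

### 3.1 Properties of fees and MEV

The combined reward of [3] is the sum of a subsidy, linear-in-time fees and a Bernoulli bonus. The next two examples are heterogeneous versions of it with capped fees. Appendix A.1 verifies their properties.

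In both examples, $C$ is the subsidy. The fee $F_b\in[0,L]$ is any function of the skeleton that is weakly larger for older parents of the same height. One choice is the fees that have arrived since $b$, capped at $L$. The perturbations $\varepsilon_b$ are uniform on $[0,\varepsilon]$ and independent of each other and of everything else. The width $\varepsilon>0$ may be arbitrarily small.

**Example 6 (Arbitrary private MEV is balanced).** Let $L+\varepsilon\le0.16\,C$ and
$$R_b=C+F_b+\varepsilon_b+Y_{h_b+1}.$$
Here $(Y_1,\dots,Y_{H+1})$ is the miner's private MEV at each height. It can be any nonnegative exchangeable vector, and its law may depend on the skeleton. These rewards are regular and balanced.

If every $Y_j$ is stochastically dominated by a fixed variable $Y$, then $\psi(x)=\Pr[1.16\,C+Y\ge xC]$ is a tail bound. It is log-integrable if $\mathbb E\log(1+Y)<\infty$, and it is $O(x^{-a})$ if $\mathbb E[Y^a]<\infty$.

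**Example 7 (Public MEV with heavy-tailed extraction is contestable).** Let $C\ge0$ and $L$ be arbitrary, and let
$$R_b=C+F_b+\varepsilon_b+V_{h_b+1}Y_{h_b+1}.$$
The private multipliers $Y_j$ are i.i.d. copies of a variable $Y\ge1$. Assume that for some $\nu>0$,
$$\Pr[Y>2y]\ge\nu\Pr[Y>y]\qquad\text{for all } y>0 .$$
Any power-law tail qualifies, however little mass it carries. These rewards are regular and $(2,\kappa)$-contestable for some $\kappa>0$. They have a log-integrable tail bound if $\mathbb E\log Y<\infty$.

## 4 Consensus with balanced rewards

Sections 4.1 and 4.2 apply to all regular rewards. Section 4.3 specializes to balanced ones.

### 4.1 Mining strategies in equilibrium

**Lemma 8 (The equilibrium).** *With regular rewards there is an equilibrium, unique up to choices on null sets of reward vectors. It has the following properties.*

*(a) The probability that the next block becomes canonical depends only on the current skeleton and on the block's height $j$. Call it $w_j$. The miner extends the block $b$ that maximizes $w_{h_b+1}R_b$.*

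*(b) Given a history and the final skeleton, the parents of the later blocks are independent. Each later block's parent is distributed over the blocks of the height below that precede it, with probabilities nonincreasing in rank.*

*(c) Suppose that the last block of a history has height $j$ and rank $r$. Given the history, it is canonical with probability at most $1/r$, and it is no more likely to be canonical than $f_j$. In particular, $w_j\le1/(n_j+1)$ for $j\le H$.*

*Proof.* We use backward induction. Suppose that all miners after step $i$ play as in (a). Then the law of the later signals, heights and parent indices depends on the history only through $\sigma_i$. Whether block $i$ is canonical is determined by the later parent indices and the final draw. So its probability, evaluated when miner $i$ moves, depends only on $\sigma_{i-1}$ and $h_i$.

A later miner selects a height $j$ as a function of $(M_1,\dots,M_{H+1})$ and takes the parent attaining $M_j$. No subsequent signal or choice depends on which parent that was. Seniority therefore gives (b).

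For (c), condition on the final skeleton. If $j=H_N$, then $c_j$ is uniform. Otherwise, also condition on the final draw and on the parents of all blocks of height at least $j+2$. This determines $c_{j+1}$. If $c_{j+1}<i$, block $i$ is not canonical. If $c_{j+1}>i$, then by (b) its parent has rank $r$ with probability at most $1/r$, and rank $1$ with at least the probability of rank $r$.

The same argument shows that a block created at the top is canonical with probability at least $1/N$. So the best expected payoff of miner $i$ is positive, and by genericity the maximizing parent is almost surely unique. ∎

From now on, all probabilities refer to this equilibrium. We write $\pi_j$ for the probability that the next miner chooses height $j$. Both $w_j$ and $\pi_j$ are functions of the skeleton.

If all rewards lie in an interval $[x,2x)$, then part (c) and backward induction give $w_{H+1}=\pi_{H+1}=1$. Small private shocks thus select honest mining. Our concern is with large ones.

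### 4.2 Bounding reorganizations

The canonical chain is determined backward from the end of the game. We bound it by a process that runs forward.

**Definition 9 (Marks and tokens).** Independently *mark* each block of rank $r$ with probability $1/r$. Marks are part of the analysis, and miners do not see them. A *token* is placed at a height $1\le j\le H$ after some step. It moves up by one whenever a marked block is created at its current height. It *catches up*, and stops, if it reaches the top.

**Lemma 10 (Reorganizations require catching up).** *Place a token at height $j\le H$ after step $i$. Given the history and the final skeleton,*
$$\Pr[c_j>i]\le\Pr[\text{the token catches up}].$$

*Proof.* Put $d_{H_N+1}=N+1$. Going downward, let $d_\ell$ be the last marked block of height $\ell$ that precedes $d_{\ell+1}$. It exists because $f_\ell$ is marked and precedes every block of height $\ell+1$. Among the first $n$ blocks of a height, the last marked one has rank $r$ with probability
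$$\frac1r\prod_{s=r+1}^n\Big(1-\frac1s\Big)=\frac1n .$$
So, given $d_{\ell+1}$, the block $d_\ell$ is uniform among the blocks of height $\ell$ that precede $d_{\ell+1}$.

We couple the two sequences so that $c_\ell\le\max(i,d_\ell)$ for every $\ell$. At height $H_N$ both are uniform, and we make them equal. If $c_{\ell+1}\le i$, then $c_\ell\le i$. Otherwise $i<c_{\ell+1}\le d_{\ell+1}$. By Lemma 8(b), $c_\ell$ then has nonincreasing probabilities on an initial segment of the set on which $d_\ell$ is uniform. Hence it is stochastically smaller than $d_\ell$, and the coupling extends.

If $c_j>i$, then $i<d_j<d_{j+1}<\dots<d_{H_N}$, and all these blocks are marked. By step $d_\ell$, the token has either caught up or left height $\ell$. Taking $\ell=H_N$ shows that it catches up. ∎

A token at a height with $r$ blocks waits through more than $m$ further blocks there with probability $r/(r+m)$. This waiting time has infinite mean, which gives the top time to move away. To quantify this, define for a function $g$ on the positive integers
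$$\Delta(r)=\frac{r\,g(r+1)+1}{r+1}-g(r).$$
Let $0<\theta<1$ and $0<g\le\theta$. We call $(\theta,g)$ a *certificate from step $i$* if, at every skeleton $\sigma_t$ with $i\le t<N$, every normal height $j\le H$ satisfies
$$\pi_j\,\Delta(n_j)\le p(1-\theta)\,\pi_{H+1}\,g(n_j).\tag{1}$$
Let $D(j)$ be the current number of normal heights in $\{j,\dots,H+1\}$.

**Lemma 11 (Catching up is unlikely).** *Given a certificate from step $i$, a token placed at height $j$ after step $i$ catches up with probability at most $\theta^{D(j)-1}$.*

*Moreover, let $T$ count the advances before it catches up, and let $\zeta=1+(1-\sqrt\theta)^2/4$. If $D(j)\ge1$, then $\Pr[\text{it catches up and } T\ge t]\le\zeta^{-t}$.*

*Proof.* While the token is at height $\ell\le H$, let
$$\Phi=\begin{cases}\theta^{D(\ell+1)}g(n_\ell)&\text{if }\ell\text{ is normal},\\ \theta^{D(\ell+1)}&\text{otherwise}.\end{cases}$$
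After it catches up, let $\Phi=\theta$. Since $g\le\theta$, we have $\Phi\le\theta^{D(\ell)}$ at height $\ell$. In particular, $\Phi\le\theta^{D(\ell+1)}$ just after the token leaves $\ell$. This remains true when it catches up, because $D(H+1)\le1$.

There are three kinds of step.

- *A block at height $\ell$.* It is marked with probability $1/(n_\ell+1)$. The expected change in $\Phi$ is at most $\theta^{D(\ell+1)}\Delta(n_\ell)$ if $\ell$ is normal, and at most $0$ otherwise.
- *An advance.* With probability at least $p$ the new top is normal, and $\Phi$ is multiplied by $\theta$. Otherwise $\Phi$ is unchanged.
- *Any other block.* It leaves $\Phi$ unchanged.

By (1), $\Phi$ is a supermartingale. Hence $\theta\Pr[\text{catch up}]\le\theta^{D(j)}$.

For the second claim, let $x$ be the factor by which a step multiplies $\Phi$. We always have $\sqrt x\le(1+x)/2$. Conditional on an advance before catching up, $\mathbb E\sqrt x\le1$ and
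$$\mathbb E\big[(1+x)/2-\sqrt x\big]\ge p(1-\sqrt\theta)^2/2\ge\zeta-1,$$
so $\zeta\,\mathbb E\sqrt x\le\mathbb E[(1+x)/2]$. It follows that $\sqrt\Phi$, multiplied by $\zeta$ for each such advance, is a supermartingale. It starts at no more than $\sqrt\theta$ and equals $\zeta^T\sqrt\theta$ on catching up. Markov's inequality completes the proof. ∎

Given a certificate from step $0$, Lemmas 10 and 11 yield
$$\Pr[\text{a block with lead }k\text{ is not canonical}]\le\theta^{D(H-k+1)-1},\tag{2}$$
$$w_j\le\theta^{D(j+1)-1}\qquad\text{for } j\le H.\tag{3}$$
For (2), note that the block is canonical if $c_{H-k+1}$ already exists. For (3), a new block of height $j<H$ is canonical only if $c_{j+1}$ is created after it. The bound is trivial for $j=H$.

**Lemma 12 (Common prefix).** *If there is a certificate $(\theta,g)$ from step $0$, then common prefix holds with constants that depend only on $\theta$.*

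The proof is in Appendix A.2.

### 4.3 Finality and chain growth

**Theorem 13 (Distribution-free finality).** *Let rewards be regular and balanced. For every horizon $N$ and after every history:*

*(a) a block created at the top is canonical with probability at least $1/(e-1)$;*

*(b) a block with lead $k$ fails to be canonical with probability at most $\big(\frac{e-2}{e-1}\big)^k$;*

*(c) common prefix holds with absolute constants.*

*Proof.* Put $\theta=\frac{e-2}{e-1}$ and $s=1-1/e$, so that $1-\theta=1/s-1=1/(e-1)$. Let $X_r$ be a positive integer variable with $\Pr[X_r>m]=r/(r+m)$, and let $g(r)=\mathbb E[s^{X_r}]$. The function $g$ is positive and decreasing, and
$$g(1)=\sum_{m\ge1}\frac{s^m}{m(m+1)}=1+\frac{1-s}{s}\ln(1-s)=1-\frac1{e-1}=\theta .$$
Conditioning on whether $X_r=1$ gives
$$g(r)=s\cdot\frac{1+r\,g(r+1)}{r+1},\qquad\text{so}\qquad\Delta(r)=(1-\theta)g(r).$$
All heights are normal and $p=1$. Condition (1) therefore says exactly that $\pi_j\le\pi_{H+1}$.

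We prove (a) by backward induction. Suppose it holds for all miners after miner $i$. For each of them and each $j\le H$, Lemma 8(c) gives
$$w_j\le\frac12\le\frac{e-1}{2}\,w_{H+1}.$$
Rewards are balanced, so $\pi_j\le\pi_{H+1}$. Thus $(\theta,g)$ is a certificate from step $i$.

Now let miner $i$ create a block at the top, say at height $j$, and place a token there. Then $D(j)=2$, so Lemmas 10 and 11 give $\Pr[c_j>i]\le\theta$. Block $i$ is the only block of height $j$ so far. It is therefore canonical with probability at least $1-\theta=1/(e-1)$.

This proves (a) and shows that $(\theta,g)$ is a certificate from step $0$. Part (b) is (2), because $D(H-k+1)=k+1$. Part (c) is Lemma 12. ∎

The size of MEV played no role in this proof. It does affect how much work is wasted. A miner chooses height $j$ only if $w_jM_j\ge w_{H+1}M_{H+1}$. So $\pi_j=0$ if $w_j=0$, and otherwise any tail bound gives
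$$\pi_j\le\psi\Big(\frac{V_{H+1}w_{H+1}}{V_jw_j}\Big).\tag{4}$$

**Theorem 14 (Growth and faster finality).** *Let rewards be regular and balanced, with tail bound $\psi$.*

*(a) If $\psi$ is log-integrable, then after every history the next step is an advance with probability at least $p_0>0$, where $p_0$ depends only on $\psi$.*

*(b) If $\psi(x)\le Ax^{-a}$ with $a>0$, then a block with lead $k$ fails to be canonical with probability at most $\exp(-\rho(1+a)^k)$, where $\rho>0$ depends only on $A$ and $a$.*

*Proof of (a).* Keep $\theta$ from Theorem 13. By (3) and (4), height $H+1-\ell$ is chosen with probability at most $\psi((1-\theta)\theta^{1-\ell})$. Log-integrability gives an $\ell_0$ such that these bounds sum to at most $1/2$ over $\ell>\ell_0$. Each remaining height is chosen no more often than the top. Hence $(\ell_0+1)\pi_{H+1}\ge1/2$. ∎

Part (b) is proved in Appendix A.3.

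**Remark 15 (Forks occur, and can waste almost all blocks).** Consider Example 6 with no fees and i.i.d. unbounded MEV. Every height from which a chain could still become longest before the game ends is chosen with positive probability. Moreover, for each $N$ there is a Pareto distribution of MEV for which $\mathbb E[H_N]=O(\sqrt N)$. Theorem 13 applies even then. Appendix A.4 proves both claims.

**Corollary 16 (Infinite horizon).** *Suppose that there are no signals and that the reward laws are regular, balanced and independent of $N$. Consider the infinite game in which a block is paid if it lies in all but finitely many ledgers. A subsequence of the finite-horizon equilibria converges to an equilibrium of this game. In that equilibrium the ledgers almost surely converge to an infinite chain, and Theorem 13 holds with this chain as the canonical one.*

The proof is in Appendix A.5. We do not claim uniqueness in the infinite game.

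## 5 Consensus with public MEV

A large public value attracts many miners to the same height. The first block there may then survive with probability far below $1/2$, and the preceding induction fails. We replace it with an induction on the survival probability multiplied by the public value.

**Theorem 17.** *Let rewards be regular and $(\beta,\kappa)$-contestable with $\beta>1$ and $\kappa>0$, and let public values be as in Section 3. There are $\mu>0$ and $\theta<1$, depending only on $\beta$, $\kappa$ and $K$, such that for every $N$:*

*(a) $V_{H+1}w_{H+1}\ge\mu$ at every skeleton;*

*(b) after every history, a block with lead $k$ fails to be canonical with probability at most $\theta^{D(H-k+1)-1}$;*

*(c) common prefix holds with constants depending only on $\beta$, $\kappa$ and $K$;*

*(d) if there is a log-integrable tail bound $\psi$, then $\mathbb E[H_N]\ge\rho N$, where $\rho>0$ depends only on $\beta$, $\kappa$, $K$ and $\psi$.*

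Part (b) says that normal heights count as confirmations. A very large public reward costs one confirmation, whatever its size.

*Proof.* We may assume $\kappa\le1$. Fix $\mu\le\kappa/4$, to be made smaller below. We prove (a) by backward induction, so suppose it holds for all miners after miner $i$.

**Step 1: a certificate.** Define
$$Q=\lceil K/\mu\rceil,\qquad \eta=\frac{e^{-4/\kappa}}{2Q},\qquad\theta=1-\eta,$$
$$\varphi(r)=\eta\max\Big\{1-\frac\kappa4\ln^+\frac rQ,\ \frac1r\Big\},\qquad g(r)=1-r\varphi(r),$$
where $\ln^+x=\max(\ln x,0)$. The first term in the maximum is at most $1$, and it is positive only for $r<1/(2\eta)$. Hence $1/2\le g\le\theta$. Direct substitution gives $\Delta(r)=r(\varphi(r)-\varphi(r+1))$.

For $r<Q$ we have $\Delta(r)=0$, so (1) holds. For $r\ge Q\ge4/\kappa$,
$$0\le\Delta(r)\le r\eta\max\Big\{\frac{\kappa}{4r},\ \frac1{r(r+1)}\Big\}\le\frac{\kappa\eta}4 .$$
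A normal height $j$ with $r\ge Q$ blocks has $V_jw_j\le K/(r+1)\le\mu\le V_{H+1}w_{H+1}$. Contestability gives $\kappa\pi_j\le\pi_{H+1}$, and so
$$\pi_j\Delta(r)\le\frac\eta4\,\pi_{H+1}\le p(1-\theta)\,\pi_{H+1}\,g(r).$$
Thus $(\theta,g)$ is a certificate from step $i$. It only guarantees survival probabilities of order $\eta$, which is less than $\mu$. The next two steps gain a logarithmic factor.

**Step 2: the top moves while competitors arrive.** Let miner $i$ create a block at the top, say at height $j$, and let $y$ be its probability of being canonical. Suppose for contradiction that $V_jy<\mu$.

Call a later block of height $j$ *strong* if $V_jw_j>\beta\mu$ when it is chosen, and *weak* otherwise. Applying Lemma 8(c) at the first strong block gives
$$y\ge\frac{\beta\mu}{V_j}\Pr[\text{some strong block appears}].$$
So with probability at least $\delta=1-1/\beta$, no strong block appears.

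Let $W$ count the weak blocks so far. Let $G$ count the advances after step $i$ whose new top is normal. Whenever a weak block is possible, $V_jw_j\le\beta\mu\le\beta V_{H+1}w_{H+1}$, and hence $\pi_{H+1}\ge\kappa\pi_j$. In every step, then, $G$ is at least $\kappa/2$ times as likely to increase as $W$. It follows that $(1+\kappa/4)^W2^{-G}$ is a supermartingale. By the maximal inequality, it ever reaches $2/\delta$ with probability at most $\delta/2$.

We have $\log_2(1+\kappa/4)\ge\kappa/4$ and $D(j+1)\ge G$. So with probability at least $\delta/2$, no strong block appears and at all times
$$D(j+1)\ge\kappa W/4-\log_2(2/\delta).$$
On this event, $W=r-1$ just after the block of rank $r$ at height $j$ is created.

Let $E_r$ be the event that either height $j$ never receives $r$ blocks, or $D(j+1)-1\ge\kappa r/8$ just after it receives the $r$th. We have shown that there is an $r_0\ge2$, depending only on $\beta$ and $\kappa$, such that
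$$\Pr[E_r]\ge\delta/2\qquad\text{for all } r\ge r_0 .$$

**Step 3: summing over ranks.** Place a token at height $j$ after step $i$. Draw the marks at height $j$ in advance, one for each rank. The first marked rank above $1$ equals $r$ with probability $1/(r(r-1))$, independently of the game and of the other marks. Condition on this rank being $r\ge r_0$.

If height $j$ never receives $r$ blocks, the token never catches up. Otherwise it moves to height $j+1$ with the $r$th block. On $E_r$ we then have $D(j+1)\ge2$, so $j+1\le H$ and the token has not caught up. By Lemma 11, applied from that step, it does so later with probability at most $e^{-\eta\kappa r/8}$.

For $r\le1/\eta$ we have $1-e^{-\eta\kappa r/8}\ge\eta\kappa r/16$. Lemma 10 now gives
$$y\ \ge\sum_{r_0\le r\le1/\eta}\frac1{r(r-1)}\cdot\frac\delta2\cdot\frac{\eta\kappa r}{16}\ \ge\ \frac{\delta\kappa\eta}{32}\ln\frac1{\eta r_0}.$$
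Since $e^{-4/\kappa}\mu/(4K)\le\eta\le\mu$, for $\mu<1/r_0$ this implies
$$y\ \ge\ \mu\cdot\frac{\delta\kappa e^{-4/\kappa}}{128K}\ln\frac1{\mu r_0}.$$
Choose $\mu$, in terms of $\beta$, $\kappa$ and $K$ only, so small that the right side is at least $\mu$. Since $V_j\ge1$, this contradicts $V_jy<\mu$ and proves (a).

Step 1 now gives a certificate from step $0$. Parts (b) and (c) follow from (2) and Lemma 12. Part (d) is proved in Appendix A.6. ∎

## 6 Conclusion and future work

For small miners who broadcast immediately, and for the rewards of Section 3, the failure of honest mining does not imply the failure of consensus. With balanced rewards, heavy-tailed private MEV can waste almost all of the work without weakening the finality bound. Several questions remain open.

*Withholding and large miners.* A miner who owns several blocks cares about ancestry, so Lemma 8 no longer applies. Withholding removes the common view on which our induction rests. Allowing either would connect these results to the attacks studied in [3].

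*Other rewards.* Our examples do not cover uncapped accruing fees, or unbounded MEV drawn independently for every parent rather than every height. In both cases an old height can have an unbounded systematic advantage over the top.

*Better constants.* We do not claim that $(e-2)/(e-1)$ is optimal. The constants in Theorem 17 are too weak for practical confirmation rules.

## A Omitted proofs

### A.1 Verification of Examples 6 and 7

**Regularity.** Genericity holds because $\varepsilon_b$ has a continuous law given everything else. For seniority, condition on the $Y_j$ and on the maximum of $F_b+\varepsilon_b$ at each height. If this maximum is $x$, the probability that parent $b$ attains it is proportional to $1/(x-F_b)$ when $x-F_b\le\varepsilon$, and is zero otherwise. This is nondecreasing in $F_b$, hence nonincreasing in rank. Averaging preserves the property.

**Example 6.** Condition on the perturbations. Then $M_\ell=C+z_\ell+Y_\ell$ with $z_\ell\in[0,0.16\,C]$. Write $J_\ell(y)=u_\ell(C+z_\ell+y)$. Suppose that $u_j\le\frac{e-1}2u_{H+1}$. Since $1.16\cdot\frac{e-1}{2}<1$, we have $J_j(y)\le J_{H+1}(y)$ for all $y\ge0$.

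Take an outcome in which $j$ is the maximizer, and exchange $Y_j$ with $Y_{H+1}$. The top now scores $J_{H+1}(Y_j)\ge J_j(Y_j)$, which was the old maximum. Height $j$ now scores $J_j(Y_{H+1})\le J_{H+1}(Y_{H+1})\le J_j(Y_j)$. So the top is a maximizer after the exchange. The exchange preserves the law, and ties have probability zero, so rewards are balanced. The tail bound follows from $M_j\le1.16\,C+Y_j$ and $M_{H+1}\ge C$.

**Example 7.** Here $M_\ell/V_\ell=Y_\ell+z_\ell$ with $0\le z_\ell\le Z:=C+L+\varepsilon$. Scale the weights so that $V_{H+1}u_{H+1}=1$, and suppose that $V_ju_j\le2$. Condition on everything except $Y_j$ and $Y_{H+1}$. Let $x$ be the largest score $u_\ell M_\ell$ among the other heights, or $0$ if there are none. Choose $y_0$ with $\Pr[Y\le y_0]\ge1/2$, and put $x_0=4(Z+y_0)$.

The top wins if $Y_j\le y_0$ and $Y_{H+1}>\max(x,x_0)$. This has probability at least $\frac12\Pr[Y>\max(x,x_0)]$. If $x>x_0$, then $j$ can win only when $Y_j>x/4$, which has probability at most $\nu^{-2}\Pr[Y>x]$. So we can take
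$$\kappa=\tfrac12\min\{\Pr[Y>x_0],\ \nu^2\}.$$
This is positive because the tail condition forces $Y$ to be unbounded. Finally, $M_{H+1}/V_{H+1}\ge1$, so $\psi(x)=\Pr[Y+Z\ge x]$ is a tail bound. ∎

### A.2 Proof of Lemma 12

Fix a history and a height $j>H$. It suffices to show that
$$\Pr[H_N\ge j+k\text{ and the chain ending in }f_{j+k}\text{ avoids }c_j]$$
decays exponentially in $k$, since we can then sum over all larger $k$.

**Reduction to barriers.** Take two independent families of marks. For $\ell\ge j$, place one token per family at height $\ell$ after step $f_\ell$. Call $\ell$ a *barrier* if neither token catches up.

Condition on the final skeleton, and follow the canonical chain and the chain of $f_{j+k}$ downward. By Lemma 8(b), they move independently until they meet, and afterward they coincide. So the probability that they differ at height $j$ equals the probability that two independent versions meet at none of the heights $j,\dots,j+k$.

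Couple each version to its own marks as in Lemma 10. For the chain of $f_{j+k}$, the coupling starts from $f_{j+k}\le d_{j+k}$. The last paragraph of that proof shows that $d_\ell>f_\ell$ forces the token placed after step $f_\ell$ to catch up. At a barrier, therefore, $d_\ell=f_\ell$ in both families, and both versions pass through $f_\ell$. It remains to bound the probability that $H_N\ge j+k$ and none of $j,\dots,j+k$ is a barrier.

**Finding a barrier.** Examine the heights from $j$ upward as they are reached, in rounds. A round skips heights until it reaches a height $\ell$ such that $\ell$ and $\ell+1$ are normal. It then follows the two tokens placed at $\ell$. The round *fails* when either token catches up, and the next round begins with the next height reached. Given the past, each round has three properties.

1. It skips more than $2t$ heights with probability at most $(3/4)^t$. This follows by considering disjoint pairs of undrawn public values.
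2. It fails with probability at most $1-(1-\theta)^2$. Indeed, given the final skeleton, the two tokens independently avoid catching up with a common probability $q$. Lemma 11 gives $\mathbb E[q]\ge1-\theta$, so $\mathbb E[q^2]\ge(1-\theta)^2$.
3. By Lemma 11, it fails at least $t$ advances after placing its tokens with probability at most $2\zeta^{-t}$.

Let $\Lambda$ be the number of heights that a round uses. By properties 1 and 3, $\Lambda\cdot\mathbf 1\{\text{fail}\}$ has an exponential tail, uniformly in the past. Combining this with property 2, there are $\rho>0$ and $\chi<1$, depending only on $\theta$, such that
$$\mathbb E[e^{\rho\Lambda}\mathbf 1\{\text{fail}\}\mid\text{past}]\le\chi .$$
Decreasing $\rho$ if necessary, the number $W$ of heights that a round skips satisfies $\mathbb E[e^{\rho W}\mid\text{past}]\le2$.

Suppose that heights $j,\dots,j+k$ are all reached and none is a barrier. Then for some $m\ge0$ the first $m$ rounds fail, and these rounds, together with the skipped heights of round $m+1$, cover more than $k$ heights. By Markov's inequality, this has probability at most $\sum_{m\ge0}2\chi^me^{-\rho k}$. ∎

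### A.3 Proof of Theorem 14(b)

For $k\ge1$, let $q_k$ be the supremum, over histories with $H\ge k$, of the probability that $c_{H+1-k}$ has not yet been created. Put $q_k=0$ if there is no such history, and put $q_0=1$. Then $q_k$ bounds the probability in the theorem, and $q_k\le\theta^k$ with $\theta=\frac{e-2}{e-1}$.

Suppose that $H+1-j=\ell\ge1$. The argument for (3) gives $w_j\le q_{\ell-1}$. By (4), $\pi_j\le A(q_{\ell-1}/(1-\theta))^a$. The next block is $c_j$ with probability $\pi_jw_j$. By part (a), the expected number of steps spent at any one value of $H$ is at most $1/p_0$. Summing over future steps gives
$$q_k\le A_1\sum_{\ell\ge k-1}q_\ell^{1+a},$$
where $A_1\ge1$ depends only on $A$ and $a$.

Let $s_k=\sup_{\ell\ge k}q_\ell\theta^{k-\ell}$, so that $q_k\le s_k\le\theta^k$. For $\ell\ge k+1$,
$$q_\ell\le A_1\sum_{m\ge\ell-1}(s_k\theta^{m-k})^{1+a}\le A_2\,s_k^{1+a}\theta^{\ell-k-1},\qquad A_2=\frac{A_1}{1-\theta}.$$
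Hence $s_{k+1}\le A_2s_k^{1+a}$. The numbers $x_k=A_2^{1/a}s_k$ therefore satisfy $x_{k+1}\le x_k^{1+a}$. Choose $k_0$ with $A_2^{1/a}\theta^{k_0}\le1/e$. Then $q_k\le\exp(-(1+a)^{k-k_0})$ for $k\ge k_0$. For $1\le k<k_0$, use $q_k\le\theta^k$ and decrease $\rho$. ∎

### A.4 Proof of Remark 15

Call height $j$ *feasible* for miner $i$ if $j+N-i\ge H$. An infeasible height has $w_j=0$. With no fees, parents within a height are chosen uniformly.

Suppose that all later miners choose each feasible height with probability at least $\xi>0$. After a feasible move, they may all extend the new block's chain in turn. Each such move is feasible, and the result is a longest chain. So $w_j\ge(\xi/N)^N/N$ for feasible $j$. Since MEV is i.i.d. and unbounded, miner $i$ chooses each feasible height with positive probability. Here the equilibrium depends only on the sequence of heights, which takes finitely many values, so backward induction proves the first claim.

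Now fix $N$, let $\Pr[Y>y]=y^{-a}$ for $y\ge1$, and let $a\to0$. In probability, the draws tend to infinity, as does the ratio of the larger to the smaller of any two. The same induction shows that the feasible $w_j$ stay bounded away from zero, and that each miner's height becomes uniform among the feasible ones.

There are $\min(H+1,N-i+2)$ feasible heights. At most $O(\sqrt N)$ advances occur while $H<\sqrt N$ or during the last $\sqrt N$ steps. In the limit, every other step is an advance with probability at most $1/\sqrt N$. So $\mathbb E[H_N]=O(\sqrt N)$ for small enough $a$. ∎

### A.5 Proof of Corollary 16

There are countably many skeletons. Choose a sequence of horizons along which every $w_j$ converges at every skeleton. In the infinite game, let miners maximize $w_{h_b+1}R_b$ using the limiting weights. The limiting top weight is at least $1/(e-1)$, so by genericity the maximizer is almost surely unique. Hence, from any history, the law of any fixed number of steps converges in total variation.

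Two bounds hold uniformly in $N$. First, $\pi_{H+1}\ge1/(H+1)$, because the top is the most likely height. So the time needed to reach any given height is tight. Second, for $j>H$, the probability that any two ledgers of height at least $j+k$ disagree at height $j$ is at most $Ae^{-\rho k}$. This event is an increasing union of events that depend on finitely many steps. Both bounds therefore pass to the limit, and the limiting ledgers almost surely converge to an infinite chain.

Fix a history and a block $b$ in it. Up to an error of $Ae^{-\rho k}$, the probability that $b$ is canonical equals the probability that $b$ lies in the ledger of height $H+1+k$. This holds in the limit game, and in the finite games with an additional error that vanishes as $N\to\infty$. By tightness, the latter probability converges. Letting $k\to\infty$ shows that the probability that $b$ is canonical converges as well.

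Applied to the newest block, this shows that the limiting weights are the true survival probabilities in the infinite game. The limiting strategies are therefore an equilibrium, and the bounds of Theorem 13 carry over. ∎

### A.6 Proof of Theorem 17(d)

Call a height $j\le H$ *buried* if
$$D(j+1)\ge m_0+\frac{H-j}4+\log_{1/\theta}V_j .$$
By (3), (4) and part (a), a buried height has $\pi_j\le\psi(\mu\theta^{1-m_0-(H-j)/4})$. Using log-integrability, choose $m_0\ge0$ so that these bounds sum to at most $1/2$ over $H-j\ge0$. Then, in expectation, at least $N/2$ blocks are created at the top or at unburied heights. We count them by height.

At most $V_j/\mu$ blocks of height $j$ have rank at most $V_j/\mu$, and these include $f_j$. For any later block of height $j$, Lemma 8(c) gives $V_jw_j\le\mu$, so $\pi_j\le\pi_{H+1}/\kappa$. The expected number of these later blocks created while $j$ is unburied is thus at most $1/\kappa$ times the expected number of advances made while $j\le H$ is unburied.

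Draw all public values in advance. The number of such advances is at most $U_j$, defined as the number of $d\ge0$ for which fewer than $m_0+d/4+\log_{1/\theta}V_j$ of the heights $j+1,\dots,j+d+1$ are normal. For $d\ge8(m_0+\log_{1/\theta}V_j)$, this requires fewer than $3d/8$ normal heights. By Hoeffding's inequality, that has probability at most $e^{-d/32}$. Since $\mathbb E\log V_j\le\log K$, the expectations $\mathbb E[U_j]$ are uniformly bounded.

Height $j$ contributes only if $H_N\ge j-1$. This event is independent of $V_j,V_{j+1},\dots$, because none of them is announced before $f_{j-1}$ exists. Therefore
$$\frac N2\le\sum_{j\ge1}\Pr[H_N\ge j-1]\Big(\frac{\mathbb E[V_j]}\mu+\frac{\mathbb E[U_j]}\kappa\Big)\le A_3\,(\mathbb E[H_N]+1)\le2A_3\,\mathbb E[H_N],$$
where $A_3$ depends only on $\beta$, $\kappa$, $K$ and $\psi$. ∎
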